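\documentclass[twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{The Stationary Distribution of\\
Stochastic Gradient Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Hamiltonian Monte Carlo (SGHMC) offsets minibatch noise with a matching friction. Its justification is a theorem of Chen, Fox and Guestrin: the target is the unique stationary distribution of the resulting diffusion. However, the noise is degenerate and depends on the position, and the standard proofs of uniqueness in this setting rest on H\"ormander's theorem. In this paper, we give a complete proof from basic It\^o calculus. Invariance follows from one Gaussian computation on the SGHMC update. For uniqueness, a change of drift turns the diffusion into an ordinary differential equation whose endpoint map is the identity plus a contraction. We use no hypoellipticity, support theorem, Lyapunov function or partial differential equation. The force and the positive definite friction need only be locally Lipschitz, with no growth conditions.
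\end{abstract}

\section{Introduction}
Hamiltonian Monte Carlo (HMC)~\citep{Neal} becomes much cheaper when gradients are estimated from minibatches, but the estimation noise heats the system. \citet{CFG} proposed to remove this heat by friction. Their main result (Theorem~3.2 in their paper) states that the corrected dynamics have the target as their unique stationary distribution. They check that the target solves the stationary Fokker--Planck equation, and they attribute uniqueness to the presence of noise.

That argument leaves two things to be proved. First, a probability density can solve the stationary equation of a diffusion without being invariant~\citep{BKRS}. The usual remedy is a general result such as the theorem of \citet{Ech}, together with a proof that the process does not explode. Second, the noise acts on only half of the coordinates, so elliptic uniqueness theory does not apply. The general framework of \citet{MCF} accordingly gives uniqueness for such dynamics only when ergodicity is shown separately.

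Ergodicity has been proved for constant friction~\citep{Wu,MSH} and for position-dependent friction~\citep{SLD,DNT}. The standard route, followed for example by \citet{DNT}, combines H\"ormander's theorem, the Stroock--Varadhan support theorem and a Lyapunov function. It also yields convergence rates, which we do not pursue. For uniqueness alone, the shortest argument we know that allows variable friction is that of \citet{Hairer}. There, H\"ormander's theorem makes the transition probabilities smooth, smoothness separates the supports of the ergodic measures, and ergodic decomposition with connectedness leaves only one of them. This argument is short because H\"ormander's theorem does the hard part.

In this paper, we show that no regularity of the transition probabilities is needed. We prove two elementary lemmas. The first says that one SGHMC update with step size $\eps$ raises the target density locally by a factor of at most $1+O(\eps^2)$, which gives invariance. The second says that the diffusion can reach every set of positive volume from every starting point, which gives uniqueness. The most advanced tool is Girsanov's theorem for a bounded drift. We credit the earlier ideas behind each step after its proof.

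\section{Stochastic Gradient HMC}\label{sec:setup}
Let $p(\theta)\propto e^{-U(\theta)}$ be a probability density on $\R^d$, and let $M$ be a positive definite mass matrix. With a momentum $r\in\R^d$, the joint target is
\[
\pi(\theta,r)\propto e^{-H(\theta,r)},\quad
H=U(\theta)+\tfrac12 r^TM^{-1}r .
\]
The SGHMC dynamics are
\begin{equation}\label{eq:sde}
\left\{
\begin{aligned}
d\theta&=M^{-1}r\,dt\\
dr&=-\nabla U(\theta)\,dt-B(\theta)M^{-1}r\,dt+\sigma(\theta)\,dW.
\end{aligned}
\right.
\end{equation}
Here, $W$ is a standard Brownian motion and $\sigma=(2B)^{1/2}$. \citet{CFG} write the last term as $\N(0,2B\,dt)$.

The original theorem lists no hypotheses, so we make ours explicit. We take $\nabla U$ and $B$ to be \emph{locally Lipschitz}, the usual condition for Eq.~\eqref{eq:sde} to define a process. We take each $B(\theta)$ to be \emph{positive definite}, as \citet{CFG} do in their Sec.~3.1. This condition cannot be dropped: if $M=I$, $U=|\theta|^2/2$ and $B=\mathrm{diag}(1,0)$, then $\theta_2^2+r_2^2$ is conserved and uniqueness fails. We assume no uniform bounds.

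All we use about $\sigma$ is that it is locally Lipschitz and invertible, with $\sigma\sigma^T=2B$. The change of variables $(\theta,r)\mapsto(M^{1/2}\theta,M^{-1/2}r)$ replaces $B$ by $M^{-1/2}BM^{-1/2}$ and $\sigma$ by $M^{-1/2}\sigma$, and lets us set $M=I$ from now on. We abbreviate Eq.~\eqref{eq:sde} as $dZ=b(Z)\,dt+\Sigma(Z)\,dW$, with $Z=(\theta,r)$.

We rely on two textbook facts~\citep[Ch.~IV]{IW}.
\begin{itemize}
\item \emph{Existence and uniqueness.} An equation with locally Lipschitz coefficients has a solution up to an explosion time $\zeta$. If $\zeta<\infty$, the path is unbounded on $[0,\zeta)$. The law of the solution is determined by the initial law. A process with the same initial value that solves the equation up to a stopping time agrees with the solution up to that time.
\item \emph{Girsanov's theorem.} If $\alpha$ is bounded and progressively measurable, then $W_t+\int_0^t\alpha_s\,ds$, $t\le1$, is a Brownian motion under an equivalent probability measure.
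\end{itemize}
Let $P_t(x,A)=\PP_x(t<\zeta,\ Z_t\in A)$. A probability measure $\mu$ is \emph{stationary} if $\mu P_t=\mu$ for all $t$. We do not require $\mu$ to have a density or moments, and we do not assume that $\zeta=\infty$.

\section{The Stationary Distribution}
In this section, we prove the theorem of \citet{CFG} in the setting of Sec.~\ref{sec:setup}.

\begin{theorem}\label{thm:main}
The dynamics of Eq.~\eqref{eq:sde} have exactly one stationary distribution, namely $\pi$.
\end{theorem}

\subsection{Invariance from a Single Update}\label{sec:inv}
With step size $\eps$, SGHMC moves the position and then the momentum:
\begin{equation}\label{eq:step}
\left\{
\begin{aligned}
\theta'&=\theta+\eps r\\
r'&=(I-\eps B(\theta'))r-\eps\nabla U(\theta')+\N(0,2\eps B(\theta')).
\end{aligned}
\right.
\end{equation}
Let $Q_\eps$ be the transition kernel of this update, and let $S(\theta,r)=(\theta+\eps r,r)$ be its first half. Intuitively, the first half shifts the conditional mean of $r$, and the gradient term shifts it back. The friction then removes as much variance as the noise adds, to first order.

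\begin{lemma}\label{lem:step}
Let $K\subset\R^{2d}$ be an open ball centered at $0$. There is a constant $c$ such that, for all $\eps\in(0,1]$ and all Borel sets $A\subset K$,
\[
\int_K Q_\eps(z,A)\,\pi(dz)\le e^{c\eps^2}\pi(A).
\]
\end{lemma}

\begin{proof}
The shear $S$ preserves volume, so it carries $\pi|_K$ to the density $\pi(\theta-\eps r,r)$ on $S(K)\subset 2K$. Uniformly on this set,
\[
H(\theta-\eps r,r)=U(\theta)+\tfrac12|r-\eps\nabla U(\theta)|^2+O(\eps^2).
\]
The sheared measure is therefore at most $e^{O(\eps^2)}$ times the law under which $\theta\sim p$ and $r\mid\theta\sim\N(\eps\nabla U,I)$. The momentum update fixes $\theta$. Since
\[
(I-\eps B)^2+2\eps B=I+\eps^2B^2,
\]
it turns this Gaussian into $\N(-\eps^2B\nabla U,\,I+\eps^2B^2)$. Uniformly on $K$, the density of the latter is at most $e^{O(\eps^2)}$ times that of $\N(0,I)$.
\end{proof}

Reaching time $t$ takes $t/\eps$ updates, so the accumulated factor $e^{ct\eps}$ tends to $1$. It remains to pass to the limit.

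\begin{proposition}\label{prop:inv}
$\pi P_t=\pi$ for every $t>0$.
\end{proposition}

\begin{proof}
Let $Z_0\sim\pi$, fix $K$ as in Lemma~\ref{lem:step}, and let $\eps=t/n\le1$. Multiply $b$ and $\Sigma$ by a smooth cutoff equal to $1$ on $2K$ to get bounded Lipschitz coefficients $\bar b$ and $\bar\Sigma$. Their solution $\bar Z$ from $Z_0$ agrees with $Z$ until it leaves $K$. Define $Z^\eps$ by $Z^\eps_0=Z_0$ and
\[
dZ^\eps_s=\bar b(Y_s)\,ds+\bar\Sigma(Y_s)\,dW_s,\quad
Y_s=S(Z^\eps_{\eps\lfloor s/\eps\rfloor}).
\]
The coefficients are bounded and $r_0$ is Gaussian, so $\E|Y_s-Z_s^\eps|^2=O(\eps)$ uniformly in $s\le t$. By Doob's inequality, the finite quantity $e(s)=\E\sup_{v\le s}|Z^\eps_v-\bar Z_v|^2$ satisfies $e(s)\le c'\int_0^s(e(v)+\eps)\,dv$, with $c'$ independent of $\eps$. Gronwall's inequality gives $e(t)=O(\eps)$. Along a subsequence, $Z^\eps\to\bar Z$ uniformly on $[0,t]$ almost surely.

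Whenever $Z^\eps_{k\eps}\in K$, the value $Z^\eps_{(k+1)\eps}$ is given exactly by Eq.~\eqref{eq:step}. For bounded continuous $f\ge0$, applying Lemma~\ref{lem:step} $n$ times yields
\[
\E[f(Z^\eps_t);\ Z^\eps_{k\eps}\in K\text{ for }0\le k\le n]
\le e^{ct\eps}\!\int\! f\,d\pi .
\]
Since $K$ is open, Fatou's lemma gives
\[
\E[f(Z_t);\ t<\zeta,\ Z_s\in K\text{ for }s\le t]\le\int f\,d\pi .
\]
Letting $K$ grow, we get $\pi P_t\le\pi$ for every $t$.

Equality follows once we rule out explosion. By the inequality just proved,
\[
\E\int_0^{t\wedge\zeta}|r_s|\,ds\le t\int|r|\,d\pi<\infty .
\]
Hence, almost surely, $\theta$ is bounded on $[0,t\wedge\zeta)$, and so are $\nabla U(\theta)$, $B(\theta)$ and $\sigma(\theta)$. On this interval the drift of $r$ is then integrable, and its martingale part has finite quadratic variation. Thus $r$ is bounded too, and $\zeta>t$. So $\pi P_t$ has mass $1$ and equals $\pi$.
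\end{proof}

Proving invariance through approximating chains is a classical strategy, which also underlies the theorem of \citet{Ech}, and the estimate of $e(t)$ is the usual one for Euler schemes. The saving here is that SGHMC supplies its own chain, for which the computation is Gaussian.

\subsection{Uniqueness from a Contraction}\label{sec:uniq}
Consider the picture of a puck in a random wind used by \citet{CFG}. Girsanov's theorem lets us push the puck with any bounded force without changing which events are possible. We push it toward a chosen state $z$. In a light wind it lands near $z$, and the miss varies slowly with $z$. For each such wind, we can therefore hit any nearby state exactly by adjusting our aim. The next lemma makes this precise.

\begin{lemma}\label{lem:reach}
Let $x\in\R^{2d}$ and let $A\subset\R^{2d}$ be a Borel set. If $P_1(x,A)=0$, then $A$ has Lebesgue measure zero.
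\end{lemma}

\begin{proof}
We may assume that $A$ is bounded. Let $K$ be a closed ball containing all points within distance $1$ of $A$. For $z\in K$, let $\gamma^z:[0,1]\to\R^d$ be the cubic whose position and velocity are $x$ at time $0$ and $z$ at time $1$. It is affine in $z$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. Choose $L\ge1$ so that $\|\gamma^z-\gamma^y\|\le L|z-y|$, and so that $\sigma$ is bounded by $L$ and $L$-Lipschitz within distance $1$ of these curves. Put $\delta=1/(5L^2)$.

\emph{Step 1: a fixed wind.} For a continuous path $w$ with $\|w\|\le\delta$, solve the ordinary differential equation
\begin{equation}\label{eq:ode}
\dot u^z_t=\sigma(\gamma^z_t+u^z_t)\,w_t,\qquad u^z_0=0 .
\end{equation}
The right side has size at most $1/5$ while $|u^z_t|\le1$. So there is a unique solution on $[0,1]$, and $\|u^z\|\le\|\dot u^z\|\le1/5$. For $D=\|\dot u^z-\dot u^y\|$, we have $\|u^z-u^y\|\le D$ and hence
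\[
D\le L\delta\,(L|z-y|+D)\le\tfrac15(|z-y|+D).
\]
That is, $D\le|z-y|/4$. The miss $g_w(z)=(u^z_1,\dot u^z_1)$ is thus bounded by $1$ and $\frac12$-Lipschitz in $z$. The same estimate shows that it is jointly continuous in $(z,w)$. For each $a\in A$, the map $z\mapsto a-g_w(z)$ is a contraction of $K$ into itself, so it has a fixed point. Therefore the Lipschitz map $F_w(z)=z+g_w(z)$ satisfies
\begin{equation}\label{eq:cover}
A\subset F_w(K).
\end{equation}

\emph{Step 2: a fixed aim.} Fix $z\in K$. Let $\tau=1\wedge\inf\{t:|W_t|=\delta\}$ and take $w_t=W_{t\wedge\tau}$ in Eq.~\eqref{eq:ode}. The process
\[
\theta_t=\gamma^z_t+u^z_t,\qquad
r_t=\dot\theta_t=\dot\gamma^z_t+\sigma(\theta_t)w_t
\]
is adapted and bounded, starts at $x$, and ends at $F_w(z)$. The path $t\mapsto\sigma(\theta_t)$ is Lipschitz with a nonrandom constant. On $[0,\tau]$, the product rule therefore gives
\[
dr_t=\beta_t\,dt+\sigma(\theta_t)\,dW_t,\quad
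\beta_t=\ddot\gamma^z_t+\big(\tfrac{d}{dt}\sigma(\theta_t)\big)w_t,
\]
with $\beta$ bounded. Apply Girsanov's theorem to the bounded process
\[
\alpha_t=\sigma(\theta_t)^{-1}
\big(\beta_t+\nabla U(\theta_t)+B(\theta_t)r_t\big)\mathbf 1_{t\le\tau}.
\]
Under an equivalent measure $\tilde\PP$, the pair $(\theta,r)$ solves Eq.~\eqref{eq:sde} up to time $\tau$, driven by the Brownian motion $W_t+\int_0^t\alpha_s\,ds$. Since $\tau=1$ when $\|W\|<\delta$,
\[
\tilde\PP\big(\|W\|<\delta,\ F_W(z)\in A\big)\le P_1(x,A)=0 .
\]
By equivalence, this event is also null under $\PP$.

\emph{Step 3: exchanging the two.} Step~2 holds for every $z\in K$, and $\PP(\|W\|<\delta)>0$. By Fubini's theorem, there is a path $w$ with $\|w\|<\delta$ for which $N=\{z\in K:F_w(z)\in A\}$ is Lebesgue null. By Eq.~\eqref{eq:cover}, $A=F_w(N)$. Lipschitz maps within $\R^{2d}$ send null sets to null sets, so $A$ is null.
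\end{proof}

We finish with the standard deduction of uniqueness from irreducibility~\citep[cf.][]{MT}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:inv}, $\pi$ is stationary. Suppose that $\mu\ne\pi$ is also stationary. Take the Jordan decomposition $\pi-\mu=\nu^+-\nu^-$, with $\nu^+$ carried by $A$ and $\nu^-$ by its complement. Both parts have the same mass $m>0$. Since $\pi(A)\ge m$, the set $A$ has positive volume, so $\nu^-P_1(A)>0$ by Lemma~\ref{lem:reach}. Stationarity now gives
\[
m=(\pi-\mu)(A)=\nu^+P_1(A)-\nu^-P_1(A)<m,
\]
a contradiction.
\end{proof}

\subsubsection*{Connection to Constant Friction}
For constant $B$, it is well known that Girsanov's theorem compares the dynamics with Brownian motion and its integral, which have a positive Gaussian density~\citep{Wu,FFPV,LRR}. In that case $F_w$ is a translation, and Lemma~\ref{lem:reach} is a form of the known argument. When $B$ varies, this comparison is unavailable, because an equivalent change of measure cannot alter the quadratic variation $2\int B(\theta_t)\,dt$. Eq.~\eqref{eq:ode} has the correct quadratic variation and still contains no stochastic integral. This is possible because the noise depends only on $\theta$, whose paths are differentiable.

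\subsubsection*{Connection to Controllability}
Steering along an interpolating curve is the usual way to reach \emph{open} sets~\citep{MSH}, after which smoothness of the density is invoked to handle Borel sets. Covering a ball robustly by a finite-dimensional family of controls is the \emph{solid controllability} of \citet{AS}, which \citet{Shi} uses to bound transition probabilities from below. Our Steps~1 and~3 are a Lipschitz version of that idea. Reducing a stochastic equation to an ordinary one goes back to \citet{Doss} and \citet{Sus}, and \citet{LS} use Girsanov's theorem to obtain a minorization for generalized Langevin equations with position-dependent coefficients. What we believe to be new is the comparison process of Eq.~\eqref{eq:ode}, for which the covering property is a two-line contraction estimate.

\subsection{The Theorem in Practice}
Implementations of SGHMC choose a friction $C$ and inject extra noise $\N(0,2(C-\hat B)\,dt)$, where $\hat B\preceq C$ estimates $B$. We recover Proposition~3.1 of \citet{CFG}, together with uniqueness.

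\begin{corollary}
Let $\hat B=B$, and let $C(\theta)\succeq B(\theta)$ be locally Lipschitz and positive definite. Then $\pi$ is the unique stationary distribution of the dynamics with friction $C$, even if $B$ is singular.
\end{corollary}

\begin{proof}
The two independent noises add up to $\N(0,2C\,dt)$. Apply Theorem~\ref{thm:main} with friction $C$.
\end{proof}

The absence of growth conditions is useful here. The theorem of \citet{SLD}, as stated by \citet[Theorem~1]{LW}, asks for smooth coefficients, a friction bounded above and below, and a confining potential. In linear regression, however, the minibatch covariance typically grows quadratically in $\theta$, and a heavy-tailed target such as $U(\theta)=\log(1+\theta^2)$ violates their confinement condition. Theorem~\ref{thm:main} allows both.

\section{Conclusion}
The correctness of the SGHMC dynamics rests on two simple facts. Friction and noise cancel to first order in each update, so the target is invariant. The noise depends only on a differentiable coordinate, so a contraction argument shows that every set of positive volume can be reached. Together they prove the theorem of \citet{CFG}, with position-dependent noise and without regularity theory. The argument gives no rate of convergence. A natural next step is to track the constants in Lemma~\ref{lem:reach}, with the aim of an explicit minorization under the same hypotheses.

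{\small
\begin{thebibliography}{99}

\bibitem[Agrachev \& Sarychev(2005)]{AS}
Agrachev, A.~A. and Sarychev, A.~V.
Navier--Stokes equations: controllability by means of low modes forcing.
\emph{J. Math. Fluid Mech.}, 7:108--152, 2005.

\bibitem[Bogachev et~al.(2015)]{BKRS}
Bogachev, V.~I., Krylov, N.~V., R\"ockner, M., and Shaposhnikov, S.~V.
\emph{Fokker--Planck--Kolmogorov Equations}. AMS, 2015.

\bibitem[Chen et~al.(2014)]{CFG}
Chen, T., Fox, E.~B., and Guestrin, C.
Stochastic gradient Hamiltonian Monte Carlo.
In \emph{ICML}, 2014. arXiv:1402.4102.

\bibitem[Doss(1977)]{Doss}
Doss, H.
Liens entre \'equations diff\'erentielles stochastiques et ordinaires.
\emph{Ann. Inst. H. Poincar\'e B}, 13:99--125, 1977.

\bibitem[Duong et~al.(2026)]{DNT}
Duong, M.~H., Nguyen, H.~D., and Tao, W.
Ergodicity and asymptotic limits for Langevin interacting systems with singular forces and multiplicative noises.
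arXiv:2601.04974, 2026.

\bibitem[Echeverr\'{\i}a(1982)]{Ech}
Echeverr\'{\i}a, P.
A criterion for invariant measures of Markov processes.
\emph{Z. Wahrsch. Verw. Gebiete}, 61:1--16, 1982.

\bibitem[Fedrizzi et~al.(2016)]{FFPV}
Fedrizzi, E., Flandoli, F., Priola, E., and Vovelle, J.
Regularity of stochastic kinetic equations.
arXiv:1606.01088, 2016.

\bibitem[Hairer(2005)]{Hairer}
Hairer, M.
A probabilistic argument for the controllability of conservative systems.
arXiv:math-ph/0506064, 2005.

\bibitem[Ikeda \& Watanabe(1989)]{IW}
Ikeda, N. and Watanabe, S.
\emph{Stochastic Differential Equations and Diffusion Processes}.
North-Holland, 2nd edition, 1989.

\bibitem[Leimkuhler \& Sachs(2018)]{LS}
Leimkuhler, B. and Sachs, M.
Ergodic properties of quasi-Markovian generalized Langevin equations with configuration dependent noise and non-conservative force.
arXiv:1804.04029, 2018.

\bibitem[Leimkuhler \& Whalley(2026)]{LW}
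Leimkuhler, B. and Whalley, P.~A.
Accelerated sampling using position-adaptive Langevin dynamics.
arXiv:2606.26881, 2026.

\bibitem[Leli\`evre et~al.(2020)]{LRR}
Leli\`evre, T., Ramil, M., and Reygner, J.
A probabilistic study of the kinetic Fokker--Planck equation in cylindrical domains.
arXiv:2010.10157, 2020.

\bibitem[Ma et~al.(2015)]{MCF}
Ma, Y.-A., Chen, T., and Fox, E.~B.
A complete recipe for stochastic gradient MCMC.
In \emph{NIPS}, 2015. arXiv:1506.04696.

\bibitem[Mattingly et~al.(2002)]{MSH}
Mattingly, J.~C., Stuart, A.~M., and Higham, D.~J.
Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise.
\emph{Stochastic Process. Appl.}, 101:185--232, 2002.

\bibitem[Meyn \& Tweedie(1993)]{MT}
Meyn, S.~P. and Tweedie, R.~L.
\emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem[Neal(2011)]{Neal}
Neal, R.~M.
MCMC using Hamiltonian dynamics.
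In \emph{Handbook of Markov Chain Monte Carlo}. Chapman \& Hall/CRC, 2011.

\bibitem[Sachs et~al.(2017)]{SLD}
Sachs, M., Leimkuhler, B., and Danos, V.
Langevin dynamics with variable coefficients and nonconservative forces: from stationary states to numerical methods.
\emph{Entropy}, 19(12):647, 2017.

\bibitem[Shirikyan(2018)]{Shi}
Shirikyan, A.
Controllability implies mixing I. Convergence in the total variation metric.
arXiv:1803.01892, 2018.

\bibitem[Sussmann(1978)]{Sus}
Sussmann, H.~J.
On the gap between deterministic and stochastic ordinary differential equations.
\emph{Ann. Probab.}, 6:19--41, 1978.

\bibitem[Wu(2001)]{Wu}
Wu, L.
Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems.
\emph{Stochastic Process. Appl.}, 91:205--238, 2001.

\end{thebibliography}
}
\end{document}
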